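\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\title{Fuzzy Decomposition Beyond the Slowest Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite reversible Markov chain with a fuzzy partition whose classes are coupled along transitions of the chain. The decomposition theorem of Hermon--Salez and Chen bounds its Poincar\'e, log-Sobolev and modified log-Sobolev constants through the slowest class. We replace this minimum by a ground state energy on the set of classes, which can be positive even if only one class is connected. The two entropy bounds use a lower bound $p$ on the conditional probabilities of states in all but the fastest classes, and we show that no improvement is possible without a parameter of this kind. Among bounds using the same data, ours is optimal for the Poincar\'e constant, optimal within a factor $1+2/\log(1/p)$ for the log-Sobolev constant, and optimal within a factor $5$ for the modified log-Sobolev constant. The proof symmetrizes each class onto two points. For the Poincar\'e constant we also show that, in a recursive decomposition of any depth, it suffices to control a constant fraction of the branches.
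\end{abstract}

\tableofcontents

\section{Introduction}
A standard way to prove a functional inequality for a Markov chain is to divide the state space into classes and to study separately the motion inside the classes and the motion between them. The resulting estimate is usually governed by the worst class, however small its probability. Yet a chain that can leave a slow class may do its mixing elsewhere. This paper determines how much can be gained from that possibility when the classes are joined by couplings.

\subsection{Reversible Markov Chains and Functional Inequalities}
Let $Q$ be a Markov generator on a finite set $\Omega$, reversible for a fully supported probability measure $\pi$. Irreducibility is not assumed. The letter $c$ stands for one of the Poincar\'e constant $\lambda$, the modified log-Sobolev constant $\alpha$ and the log-Sobolev constant $\rho$. Accordingly, $\Psi$ denotes
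\[
\Psi_\lambda(s,t)=(s-t)^2,\qquad \Psi_\alpha(s,t)=(s-t)\log\frac st,\qquad \Psi_\rho(s,t)=(\sqrt s-\sqrt t)^2 .
\]
All three functions are jointly convex. We write $\cR_\pi f$ for $\Var_\pi f$ if $c=\lambda$, and for $\Ent_\pi f=\E_\pi[f\log f]-\E_\pi f\log\E_\pi f$ otherwise. With
\[
\cL_Qf:=\frac12\sum_{x\ne y}\pi(x)Q(x,y)\Psi(f(x),f(y)),
\]
the constant $c(Q)$ is the largest number such that $\cL_Qf\ge c(Q)\cR_\pi f$ for all $f:\Omega\to(0,\infty)$. It is $+\infty$ if $|\Omega|=1$. For $c=\lambda$ one may equally use all real $f$. We refer to \cite{DS,BT} for the consequences for mixing and concentration.

\subsection{Fuzzy Decomposition and Splittings}
A \emph{fuzzy partition} \cite{Chen} is a finite family $(a_i)_{i\in I}$ of nonzero functions $a_i:\Omega\to[0,1]$ with $\sum_ia_i=1$. We assume $|I|\ge2$. The partition is \emph{exact} if the $a_i$ are indicators. Put
\[
\Lambda_i:=\{a_i>0\},\qquad \hat\pi(i):=\E_\pi a_i,\qquad \pi_i:=a_i\pi/\hat\pi(i),
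\]
and write $\hE$ for expectation under $\hat\pi$. The restriction and projection chains of \cite{Chen} have off-diagonal rates
\[
Q_i(x,y)=a_i(y)Q(x,y),\qquad \hat Q(i,j)=\frac1{\hat\pi(i)}\sum_{x\ne y}a_i(x)a_j(y)\pi(x)Q(x,y).
\]
Suppose that couplings $\kappa_{ij}$ of $\pi_i$ and $\pi_j$ are given whenever $\hat Q(i,j)>0$, and that $\chi\ge 0$ satisfies
\[
\chi\,\hat\pi(i)\hat Q(i,j)\kappa_{ij}(x,y)\le a_i(x)a_j(y)\pi(x)Q(x,y)\qquad(i\ne j,\ x\ne y).
\]
Extending a lemma of Hermon and Salez \cite{HS} for exact partitions, Chen \cite{Chen} proved that
\begin{equation}\label{old}
c(Q)\ge\min\Big\{\chi\,c(\hat Q),\ \min_{i\in I}c(Q_i)\Big\}.
\end{equation}
We work under a slightly weaker hypothesis, which leaves open how the transitions of $Q$ are shared out.

\begin{definition}
A \emph{splitting} of $Q$ consists of a generator $K$ on $I$ reversible for $\hat\pi$, generators $R_i$ on $\Lambda_i$ reversible for $\pi_i$, and couplings $\kappa_{ij}$ of $\pi_i$ and $\pi_j$ whenever $K(i,j)>0$, such that for all $x\ne y$,
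\begin{equation}\label{split}
\sum_i\hat\pi(i)\pi_i(x)R_i(x,y)+\sum_{i\ne j}\hat\pi(i)K(i,j)\kappa_{ij}(x,y)\le\pi(x)Q(x,y).
\end{equation}
Undefined terms are read as zero.
\end{definition}

Since $\sum_{i,j}a_i(x)a_j(y)=1$, the hypotheses of \eqref{old} provide the splitting $K=\chi\hat Q$, $R_i=Q_i$.

\subsection{Main Results}
Fix $c$ and a splitting. Choose $v\in[0,\infty)^I$ and $p\in(0,\frac12]$ such that
\begin{itemize}
\item[(A1)] $v_i\le c(R_i)$ for all $i$;
\item[(A2)] if $c\in\{\alpha,\rho\}$, then $\min_{x\in\Lambda_i}\pi_i(x)\ge p$ for all $i$ with $v_i<\max_jv_j$.
\end{itemize}
Condition (A2) always holds for small $p$, and it places no restriction on the size of the fastest classes. Set
\[
L:=2+\log(1/p).
\]
Let $\beta$ be the measure on $\{0,1\}$ with $\beta(1)=p$. For $F:I\times\{0,1\}\to(0,\infty)$ define
\[
\cH F:=\sum_{b\in\{0,1\}}\beta(b)\,\cL_KF(\cdot,b),\qquad \cV F:=\sum_i\hat\pi(i)v_i\,\cR_\beta F(i,\cdot),
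\]
and, with the infimum taken over nonconstant $F$,
\[
c_*:=\inf_F\frac{\cH F+\cV F}{\cR_{\hat\pi\otimes\beta}F}.
\]
This problem has $2|I|$ variables and depends only on $(\hat\pi,K,v,p)$.

\begin{theorem}\label{main}
\textup{(i)} For every splitting and all $v,p$ satisfying \textup{(A1)} and \textup{(A2)},
\[
c(Q)\ \ge\ c_*\ \ge\ \min\Big\{c(K),\min_iv_i\Big\}.
\]
The second inequality is strict whenever $v$ is nonconstant and $\min_iv_i<c(K)$.

\textup{(ii)} For each $c$ and each choice of $(\hat\pi,K,v,p)$ there is a chain $Q^*$, with an exact partition and a splitting having the given $\hat\pi$ and $K$, such that $c(R_i)=v_i$ and $\min_x\pi_i(x)=p$ for all $i$, and such that, respectively,
\[
\lambda(Q^*)=\lambda_*,\qquad \rho(Q^*)\le\Big(1+\frac2{\log(1/p)}\Big)\rho_*,\qquad \alpha(Q^*)\le5\alpha_* .
\]
For $c\in\{\alpha,\rho\}$ and fixed $(\hat\pi,K,v)$, moreover, $c(Q^*)\to\min\{c(K),\min_iv_i\}$ as $p\to0$.
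\end{theorem}

Part (i) contains \eqref{old}. It improves \eqref{old} strictly as soon as the $c(Q_i)$ are not all equal and the smallest lies below $\chi c(\hat Q)$. Part (ii) shows that no bound in terms of $(\hat\pi,K,v,p)$ can beat $c_*$ by more than the stated factors, and that the entropy bounds cannot be improved in terms of $(\hat\pi,K,v)$ alone.

The next result evaluates $c_*$. Write $\cE_K(\sigma):=\frac12\sum_{i\ne j}\hat\pi(i)K(i,j)(\sigma_i-\sigma_j)^2$ and
\[
\cT(w):=\frac12\sum_{i\ne j}\hat\pi(i)K(i,j)\Theta(w_i,w_j),\qquad \Theta(s,t):=|s-t|\min\Big\{1,\frac{|\log(s/t)|}{L}\Big\},
\]
where $\Theta$ is extended by continuity to $[0,\infty)^2$. With infima over $w:I\to[0,\infty)$ such that $\hE w=1$, put
\[
E_\lambda:=\inf_w\big\{\cE_K(\sqrt w)+\hE[vw]\big\},\quad
E_\rho:=\inf_w\frac{\cE_K(\sqrt w)+L\,\hE[vw]}{\Ent_{\hat\pi}w+L},\quad
E_\alpha:=\inf_w\big\{\cT(w)+\hE[vw]\big\}.
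\]
Thus $E_\lambda$ is the smallest eigenvalue of the Schr\"odinger operator $-K+\operatorname{diag}(v)$, and the other two are nonlinear ground state energies.

\begin{theorem}\label{eval}
We have $\lambda_*=\min\{\lambda(K),E_\lambda\}$ and
\begin{align*}
\min\{\rho(K),E_\rho\}&\le\rho_*\le\tfrac{L}{L-2}\min\{\rho(K),E_\rho\},\\
\tfrac14\min\{\alpha(K),E_\alpha\}&\le\alpha_*\le\min\{\alpha(K),10E_\alpha\}.
\end{align*}
\end{theorem}

In particular, the minimum over classes can be exchanged for an average.

\begin{corollary}\label{avg}
Every splitting satisfies
\[
\lambda(Q)\ge\frac12\sum_i\hat\pi(i)\min\{\lambda(K),\lambda(R_i)\}.
\]
For $c\in\{\alpha,\rho\}$, under \textup{(A1)} and \textup{(A2)},
\[
c(Q)\ge\frac18\min\Big\{c(K),\ \sum_i\hat\pi(i)\min\{\lambda(K)/L,\,v_i\}\Big\}.
\]
\end{corollary}

Decomposition theorems are often applied recursively, and then a constant loss at each step is too costly. For the Poincar\'e constant the loss need only be paid once. A \emph{decomposition tree} for $Q$ is a finite rooted tree whose vertices carry reversible chains, with $Q$ at the root. At each internal vertex we are given a fuzzy partition and a splitting of the chain there, and the children of that vertex carry the chains $R_i$. Draw a random branch by starting at the root and moving to child $i$ with probability $\hat\pi(i)$ until a leaf is reached. Let $\Gamma$ be the minimum of the numbers $\lambda(K)$ met along the branch and of the Poincar\'e constant of the chain at the leaf.

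\begin{theorem}\label{tree}
For every decomposition tree and every $\gamma>0$,
\[
\lambda(Q)\ge\frac\gamma5\,\PP(\Gamma\ge\gamma).
\]
\end{theorem}

Iterating \eqref{old} gives only the smallest possible value of $\Gamma$. Theorem \ref{tree} gives a tenth of its median, whatever the depth of the tree.

\section{Related Works and Examples}
The recursive method goes back to Lu and Yau \cite{LY}. The decomposition theorems of Madras and Randall \cite{MR}, Jerrum, Son, Tetali and Vigoda \cite{JSTV}, and Ge, Lee and Risteski \cite{GLR} all involve the smallest constant among the pieces. See Qin \cite{Qin1} for a unified account of spectral gap decomposition. Exceptional pieces are allowed in \cite{HMRW,DLSS,Qin2}, where the conclusion is a weak Poincar\'e inequality, and Pillai and Smith \cite{PS} bound mixing times through the time spent in the pieces. Those results do not require our coupling hypothesis, and we do not supersede them. Couplings routed along paths appear in \cite{AFST,CVY}. We use \eqref{split} only through the comparison \eqref{forms} below, so Theorem \ref{main}(i) also applies when that comparison is obtained by paths. Average-case local-to-global arguments, such as the one in \cite{AJKPV}, have a purpose similar to that of Theorem \ref{tree}, but they work with exponential moments of losses accumulated over the levels.

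Several ingredients have precedents. Replacing a function by its norm on each fibre is the classical route to Born--Oppenheimer lower bounds, and the inequality used for $c=\lambda$ is the one-dimensional case of Gelbrich's bound \cite{Gel}. If $K$ resamples the class at rate one and $v=\mathbf 1_G$, then $E_\lambda=1-\sqrt{1-\hat\pi(G)}$. This is the constant in the two-block lemma of Cancrini, Martinelli, Roberto and Toninelli \cite{CMRT}. Lemma \ref{moments} is proved by the Markov--Krein method \cite{KS}. For the uniform reference measure, two-valued extremizers under entropy constraints appear in Harremo\"es and Tops\o e \cite{HT} and in Reeb and Wolf \cite{RW}. The latter bound relative entropy below by an entropy difference, which is the closest antecedent we know of Lemma \ref{pair}. The main new step here is Proposition \ref{sym}, a two-point symmetrization that applies to spaces of any size and decreases both entropic Dirichlet forms under every coupling.

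\begin{example}
We use a version of the glued graph in \cite{Chen} with two unequal layers. Let $V$ have $N\ge3$ elements and let $H\subsetneq V$. Form $\Omega$ from two copies of $V$ by identifying the copies $x^1,x^2$ of each $x\in H$. Give mass $1/N$ to each glued state and $1/(2N)$ to every other state. A glued state has membership $1/2$ in each class, and any other state belongs entirely to its own copy. Then $\hat\pi$, $\pi_1$ and $\pi_2$ are uniform. Take $K(1,2)=K(2,1)=1$, couple $x^1$ with $x^2$, let $R_1$ have all off-diagonal rates equal to $1/N$, and let $R_2=0$. Define $Q$ by equality in \eqref{split}.

For $x\notin H$ the state $x^2$ is isolated under $Q_2$, so \eqref{old} gives zero for this partition. We instead take $p=1/N$ and $v_2=0$. We may take $v_1=1$ for $\lambda$ and $\alpha$, and $v_1=1/L$ for $\rho$ (see \cite{DS,BT}). Theorem \ref{eval} gives $\lambda(Q)\ge(3-\sqrt5)/2$, and Corollary \ref{avg} gives $\rho(Q)\gtrsim1/L$. Next,
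\[
E_\alpha=\tfrac12\min_{w_1+w_2=2}\{\Theta(w_1,w_2)+w_1\}\gtrsim\frac{\log L}{L},
\]
because either $w_1\ge L^{-1/2}$, or $\log(w_2/w_1)\ge\frac12\log L$ and $w_2-w_1\ge2-2L^{-1/2}$. In fact, as $N\to\infty$,
\[
\rho(Q)\asymp\frac1{\log N},\qquad \alpha(Q)\asymp\frac{\log\log N}{\log N}.
\]
For the upper bounds fix $x\notin H$. The indicator of $x^2$ gives $\rho(Q)\le1/\log(2N)$. The function equal to $N$ at $x^2$, to $N/\log N$ at $x^1$ and to $1$ elsewhere has entropy $\frac12\log N+O(1)$ and modified Dirichlet form $O(\log\log N)$.

Condition (A2) concerns only the second class. The lower bounds therefore persist for any splitting with the same $\hat\pi$, $K$, $v$ and $\pi_2$, however large the first class is.
\end{example}

\begin{example}
Let $\pi$ have support $\Omega\subseteq\{0,1\}^n$ and let $m>0$. Call $x,y$ \emph{adjacent} if $\max\{Q(x,y),Q(y,x)\}\ge m$. Call a prefix $(x_1,\dots,x_{t-1})$ \emph{good} if it determines $x_t$, or if the two conditional laws obtained by appending $0$ and $1$ have a coupling supported on adjacent pairs. Let $q$ be the probability that all prefixes of a sample from $\pi$ are good. Then
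\begin{equation}\label{cover}
\lambda(Q)\ge mq/5 .
\end{equation}

To prove this, reveal the coordinates in order, skip those already determined, and stop at a bad prefix or a single state. At a good prefix with conditional law $\mu$, partition according to the next coordinate. Let $R_0,R_1$ be the restrictions of $Q$, and put $K(b,1-b)=m\hat\mu(1-b)$, so that $\lambda(K)=m$. For the given coupling $\kappa$ and adjacent $x,y$, reversibility yields
\[
m\hat\mu(0)\hat\mu(1)\kappa(x,y)\le m\min\{\mu(x),\mu(y)\}\le\mu(x)Q(x,y).
\]
So this is a splitting, and Theorem \ref{tree} gives \eqref{cover}.

Suppose that states differing by a flip or a swap are adjacent. Hermon and Salez \cite{HS} proved $\lambda(Q)\ge m$ under the stochastic covering property, which makes every prefix good. By \eqref{cover}, covering along a constant fraction of the branches already gives a gap of order $m$. For instance, let $Y$ be uniform on $\{0,1\}^k$, and let $Z$ be uniform on $\{00,11\}$ if $Y=0$ and on $\{00,10\}$ otherwise. The law of $(Y,Z)$ fails the covering property. However, only the prefix $Y=0$ can be bad, so $q\ge1-2^{-k}$.
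\end{example}

\section{Proofs}
We use the standard decomposition of variance and entropy under a mixture: with $\hat f(i):=\E_{\pi_i}f$,
\begin{equation}\label{chain}
\cR_\pi f=\cR_{\hat\pi}\hat f+\sum_i\hat\pi(i)\cR_{\pi_i}f .
\end{equation}
For $F$ on $I\times\{0,1\}$ we similarly write $\hat F(i)=\E_\beta F(i,\cdot)$. We also need
\begin{equation}\label{elem}
e^{-s}-1+s\ge\frac{s^2}{2+s_+}\qquad(s\in\mathbb R).
\end{equation}
For $s\le0$ this follows from Taylor's formula. For $s\ge0$ it says that $(2+s)e^{-s}-2+s\ge0$, and this expression vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$. Let $\varphi(x):=x\log x-x+1$. Taking $s=\log x$ in \eqref{elem} gives
\begin{equation}\label{logsq}
x\log^2x\le L\,\varphi(x)\qquad(0<x\le1/p).
\end{equation}

\subsection{Symmetrization onto Two Points}
All random variables in this subsection take finitely many values. Call one \emph{coarse} if it takes each of its values with probability at least $p$. For $q\in[p,1)$ define $g_q$ on $\{0,1\}$ by
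\[
g_q(1)=\frac qp,\qquad g_q(0)=\frac{1-q}{1-p}.
\]
It has mean one under $\beta$, and $q\mapsto\Ent_\beta g_q$ is an increasing bijection from $[p,1)$ onto $[0,\log(1/p))$.

\begin{lemma}\label{moments}
Let $X$ be positive and coarse with $\E X=1$. There is a unique $q\in[p,1)$ with $\Ent X=\Ent_\beta g_q$, and $\E X^s\le\E_\beta g_q^s$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $M=\max X$ and $\eta=\PP(X=M)\ge p$. Since $X$ is positive with mean one, $1\le M<1/p$. Hence $\Ent X\le\log M<\log(1/p)$, and $q$ exists. Let $\xi$ be a bit which, given $X$, equals $1$ with probability $(p/\eta)\mathbf 1_{X=M}$. Then $\xi$ has law $\beta$ and $\E[X\mid\xi]=g_{pM}(\xi)$. Jensen's inequality gives $\Ent_\beta g_{pM}\le\Ent X$, so $M\le q/p$.

If $q=p$, then $X=1$ and we are done. Otherwise set $x_0=g_q(0)<x_1=g_q(1)$. The function $k(y)=s(s-1)y^{s-1}$ is nondecreasing, since $k'(y)=s(s-1)^2y^{s-2}$. Choose $C$ such that
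\[
\int_{x_0}^{x_1}(x_1-y)\frac{C-k(y)}y\,dy=0 .
\]
Then $C$ is a weighted average of $k$, so $C=k(y_*)$ for some $y_*\in[x_0,x_1]$. Choose $C_0,C_1$ so that
\[
G(x):=C_0+C_1x+Cx\log x-x^s
\]
satisfies $G(x_0)=G'(x_0)=0$. As $G''(y)=(C-k(y))/y$, Taylor's formula gives $G(x_1)=0$. On $(0,y_*]$ the function $G$ is convex, hence nonnegative. On $[y_*,x_1]$ it is concave with nonnegative end values. So $G\ge0$ on $(0,x_1]$, which contains the range of $X$. Since $X$ and $g_q$ have the same mean and entropy,
\[
0\le\E G(X)-\E_\beta G(g_q)=\E_\beta g_q^s-\E X^s .\qedhere
\]
\end{proof}

\begin{lemma}\label{pair}
Let $X,Y$ be defined on one probability space and satisfy the assumptions of Lemma \ref{moments}, with parameters $q$ and $r$. Then
\[
\E[X\log Y]\le\E_\beta[g_q\log g_r],\qquad \E\sqrt{XY}\le\E_\beta\sqrt{g_qg_r}.
\]
\end{lemma}

\begin{proof}
Suppose first that $q,r>p$. Both $g_q$ and $g_r$ are strictly increasing, so $g_q=g_r^s/\E_\beta g_r^s$ for some $s>0$. The Gibbs variational principle and Lemma \ref{moments} give
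\[
s\,\E[X\log Y]\le\Ent X+\log\E Y^s\le\Ent_\beta g_q+\log\E_\beta g_r^s=s\,\E_\beta[g_q\log g_r].
\]
Next take the conjugate exponents $\ell=1+1/s$ and $\ell'=1+s$. By H\"older's inequality and Lemma \ref{moments},
\[
\E\sqrt{XY}\le(\E X^{\ell/2})^{1/\ell}(\E Y^{\ell'/2})^{1/\ell'}\le(\E_\beta g_q^{\ell/2})^{1/\ell}(\E_\beta g_r^{\ell'/2})^{1/\ell'}.
\]
The right side equals $\E_\beta\sqrt{g_qg_r}$, because $g_q^{\ell/2}$ is proportional to $g_r^{\ell'/2}$.

If $q=p$ or $r=p$, one of the variables equals $1$, and the second inequality is Lemma \ref{moments} with $s=1/2$. The first is trivial if $r=p$. If $q=p$, it follows by letting $s\downarrow0$ in $(\E Y^s-1)/s\le(\E_\beta g_r^s-1)/s$.
\end{proof}

\begin{proposition}\label{sym}
Fix $c$ and $p$. To the law of each positive random variable $X$ one can assign a function $X^*$ on $\{0,1\}$, positive if $c\ne\lambda$, such that:
\begin{itemize}
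\item[(a)] $\E_\beta X^*=\E X$;
\item[(b)] $\cR_\beta X^*\le\cR X$, with equality if $c=\lambda$ or if $X$ is coarse;
\item[(c)] $\E_\beta\Psi(X^*,Y^*)\le\E\Psi(X,Y)$ for every coupling of $X$ and $Y$.
\end{itemize}
\end{proposition}

\begin{proof}
For $c=\lambda$, put $\zeta(b)=(b-p)/\sqrt{p(1-p)}$ and $X^*=\E X+\sqrt{\Var X}\,\zeta$. Then (a) and (b) are clear, and (c) is the inequality $\Var(X-Y)\ge(\sqrt{\Var X}-\sqrt{\Var Y})^2$.

Now let $c\in\{\alpha,\rho\}$ and suppose first that $\E X=1$. Define
\[
e(X):=\max_Z\Ent\big(\E[X\mid Z]\big),
\]
where the maximum is over all joint laws of $X$ with a coarse variable $Z$. It is attained by compactness, as $Z$ takes at most $1/p$ values. Each $\E[X\mid Z]$ is coarse, so there is a unique $q(X)\in[p,1)$ with $\Ent_\beta g_{q(X)}=e(X)$. Put $X^*=g_{q(X)}$, and for a general mean $m$ put $X^*=m(X/m)^*$. Then (a) holds. Property (b) follows from Jensen's inequality, and from the choice $Z=X$ when $X$ is coarse.

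For (c), let $D(s,t):=s\log(s/t)-s+t$, so that $\Psi_\alpha(s,t)=D(s,t)+D(t,s)$. If $X,Y$ have mean one and $m,n>0$, then
\begin{align*}
\E D(mX,nY)&=D(m,n)+m\,\E D(X,Y),\\
\E\Psi_\rho(mX,nY)&=\Psi_\rho(m,n)+\sqrt{mn}\,\E\Psi_\rho(X,Y).
\end{align*}
It therefore suffices to prove $\E\Phi(X,Y)\ge\E_\beta\Phi(X^*,Y^*)$ for variables of mean one, where $\Phi(s,t)$ is any of $D(s,t)$, $D(t,s)$ and $\Psi_\rho(s,t)$. This family is closed under exchanging the arguments, so we may assume $q:=q(X)\ge r:=q(Y)$.

Realize a maximizer $Z$ for $e(X)$ on an extension of the probability space, conditionally independent of $Y$ given $X$. Put $X'=\E[X\mid Z]$ and $Y'=\E[Y\mid Z]$. Both are coarse. Their parameters in Lemma \ref{moments} are $q$ and some $r'$, and $r'\le r$ by the definition of $e(Y)$. Then
\[
\E\Phi(X,Y)\ge\E\Phi(X',Y')\ge\E_\beta\Phi(g_q,g_{r'})\ge\E_\beta\Phi(g_q,g_r).
\]
The first step is joint convexity of $\Phi$. The second is Lemma \ref{pair}, since $\E D(X',Y')=\Ent X'-\E[X'\log Y']$ and $\E\Psi_\rho(X',Y')=2-2\E\sqrt{X'Y'}$. For the third, $t\mapsto\E_\beta\Phi(g_q,g_t)$ is convex, nonnegative and zero at $t=q$, hence nonincreasing on $[p,q]$.
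\end{proof}

\subsection{The Lower Bound}
We prove the two inequalities in Theorem \ref{main}(i). Strictness is proved in Section \ref{last}. Let $\bar v=\max_iv_i$. Testing on functions of $i$ alone and of $b$ alone shows that
\begin{equation}\label{trivial}
c_*\le c(K),\qquad c_*\le\hE v\le\bar v .
\end{equation}
Let $f:\Omega\to(0,\infty)$. Multiplying \eqref{split} by $\frac12\Psi(f(x),f(y))$ and summing over $x\ne y$ gives
\begin{equation}\label{forms}
\cL_Qf\ge\sum_i\hat\pi(i)\cL_{R_i}f+\frac12\sum_{i\ne j}\hat\pi(i)K(i,j)\sum_{x,y}\kappa_{ij}(x,y)\Psi(f(x),f(y)).
\end{equation}
Let $F(i,\cdot)$ be the function that Proposition \ref{sym} assigns to the law of $f$ under $\pi_i$. For $c=\lambda$ it may take negative values. This is harmless, because the ratio defining $\lambda_*$ is invariant under adding constants. Put
\[
\delta_i:=\cR_{\pi_i}f-\cR_\beta F(i,\cdot)\ge0 .
\]
By (b) and (A2), $\delta_i=0$ unless $v_i=\bar v$. By (a) and \eqref{chain}, $\cR_\pi f=\cR_{\hat\pi\otimes\beta}F+\hE\delta$.

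By (A1), the first sum in \eqref{forms} is at least $\cV F+\bar v\,\hE\delta$. By (c), the second is at least $\cH F$. Using \eqref{trivial}, we obtain
\[
\cL_Qf\ge c_*\cR_{\hat\pi\otimes\beta}F+\bar v\,\hE\delta\ge c_*\cR_\pi f .
\]
Thus $c(Q)\ge c_*$. For any $F$, convexity of $\Psi$ gives
\begin{equation}\label{jensen}
\cH F\ge\cL_K\hat F\ge c(K)\cR_{\hat\pi}\hat F .
\end{equation}
Together with \eqref{chain}, this proves $c_*\ge\min\{c(K),\min_iv_i\}$.

\subsection{Evaluation and Optimality}
Here we prove Theorems \ref{eval} and \ref{main}(ii). Let $B$ be the generator on $\{0,1\}$ with $B(0,1)=p$ and $B(1,0)=1-p$, so that
\[
\cL_Bg=p(1-p)\Psi(g(1),g(0)).
\]
In the three cases $\lambda,\alpha,\rho$ this equals $\Var_\beta g$, $\operatorname{Cov}_\beta(g,\log g)$ and $\Var_\beta\sqrt g$. Hence $\lambda(B)=1$, and $\alpha(B)\ge1$ by Jensen's inequality. We show below that $\rho(B)\ge1/L$.

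Define $Q^*$ on $I\times\{0,1\}$ by
\[
Q^*((i,b),(j,b))=K(i,j)\quad(i\ne j),\qquad Q^*((i,b),(i,1-b))=\frac{v_i}{c(B)}B(b,1-b),
\]
with all other off-diagonal rates zero. It is reversible for $\hat\pi\otimes\beta$. The classes $\{i\}\times\{0,1\}$, the couplings that preserve $b$, and $R_i=v_iB/c(B)$ form a splitting as required in Theorem \ref{main}(ii). In particular $c(Q^*)\ge c_*$. We have
\begin{equation}\label{star}
\cL_{Q^*}F=\cH F+\sum_i\hat\pi(i)\frac{v_i}{c(B)}\cL_BF(i,\cdot),
\end{equation}
and functions of $i$ alone give $c(Q^*)\le c(K)$.

\paragraph{The Poincar\'e constant.}
Every $F$ can be written as $F(i,b)=\hat F(i)+\sigma_i\zeta(b)$, where $\hat F$ and $\sigma$ are arbitrary real functions on $I$. Then
\begin{equation}\label{quad}
\cH F=\cE_K(\hat F)+\cE_K(\sigma),\qquad \cV F=\hE[v\sigma^2],\qquad \Var F=\Var_{\hat\pi}\hat F+\hE\sigma^2 .
\end{equation}
Since $\cE_K(\sigma)\ge\cE_K(|\sigma|)$, it follows that $\lambda_*=\min\{\lambda(K),E_\lambda\}$. Also \eqref{star} equals $\cH F+\cV F$, so $\lambda(Q^*)=\lambda_*$.

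\paragraph{The log-Sobolev constant.}
For $g>0$ on $\{0,1\}$, put $w(g)=L^{-1}\Ent_\beta g$ and $z(g)=\E_\beta g-w(g)$. As $g\le\E_\beta g/p$, we have $z(g)>0$.

\begin{lemma}\label{hell}
For positive $g,g'$ on $\{0,1\}$,
\[
\Psi_\rho(w(g),w(g'))+\Psi_\rho(z(g),z(g'))\le\E_\beta\Psi_\rho(g,g').
\]
\end{lemma}

\begin{proof}
Equality holds if $g$ and $g'$ are both constant, so assume they are not. Work in $L^2(\beta)$. Let $h=\sqrt{g'}-\sqrt g$ and $G=\sqrt g+th$ for $t\in[0,1]$. Write $w=w(G^2)$, $z=z(G^2)$ and $m=\|G\|^2=w+z$. The function $G$ is constant for at most one $t$, and $w>0$ at all other times. With $A=L^{-1}G\log(G^2/m)$,
\[
\dot w=2\langle A,h\rangle,\qquad \dot z=2\langle G-A,h\rangle,\qquad \langle A,G\rangle=w,\qquad \|A\|^2\le w,
\]
where the last inequality is \eqref{logsq} applied to $G^2/m$. Set $r=\langle A,h\rangle/w$ and $s=\langle G-A,h\rangle/z$. The squared speed of the plane curve $(\sqrt w,\sqrt z)$ is
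\[
S=r^2w+s^2z=\langle sG+(r-s)A,h\rangle .
\]
Moreover,
\[
\|sG+(r-s)A\|^2\le s^2m+2s(r-s)w+(r-s)^2w=S .
\]
By Cauchy--Schwarz, $S\le\|h\|^2$. So the endpoints of the curve are at distance at most $\|h\|$, which is the claim.
\end{proof}

Taking $g'=(\E_\beta\sqrt g)^2$ gives $L^{-1}\Ent_\beta g\le\Var_\beta\sqrt g$, that is, $\rho(B)\ge1/L$.

Given $F$, let $w_i=w(F(i,\cdot))$ and $z_i=z(F(i,\cdot))$. Lemma \ref{hell} gives
\[
\cH F+\cV F\ge\cE_K(\sqrt z)+\cE_K(\sqrt w)+L\,\hE[vw]\ge\rho(K)\Ent_{\hat\pi}z+E_\rho\big(\Ent_{\hat\pi}w+L\,\hE w\big).
\]
Entropy is convex and homogeneous, hence subadditive. So by \eqref{chain},
\[
\Ent F=\Ent_{\hat\pi}(z+w)+L\,\hE w\le\Ent_{\hat\pi}z+\Ent_{\hat\pi}w+L\,\hE w .
\]
This proves $\rho_*\ge\min\{\rho(K),E_\rho\}$.

Conversely, let $w\ge0$ with $\hE w=1$, and take $F(i,1)=w_i/p$ and $F(i,0)=0$, which is allowed by continuity. Then $\Ent F=\Ent_{\hat\pi}w+L-2$, and \eqref{star} is at most $\cE_K(\sqrt w)+L\,\hE[vw]$. Therefore
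\[
\rho_*\le\rho(Q^*)\le\min\Big\{\rho(K),\tfrac L{L-2}E_\rho\Big\}\le\tfrac L{L-2}\rho_* .
\]
Since $L/(L-2)=1+2/\log(1/p)$, both assertions about $\rho$ follow.

\paragraph{The modified log-Sobolev constant.}
We begin with the counterpart of Lemma \ref{hell}.

\begin{lemma}\label{trunc}
For positive $g,g'$ on $\{0,1\}$, we have $\E_\beta\Psi_\alpha(g,g')\ge\frac13\Theta(\Ent_\beta g,\Ent_\beta g')$.
\end{lemma}

\begin{proof}
We first claim that for $x>0$, $0<y\le1/p$ and $t>0$,
\begin{equation}\label{point}
(x-y)\log y\le\frac Lt\Psi_\alpha(x,y)+\frac{e^t-1}4\varphi(y).
\end{equation}
If $x\ge e^ty$, this follows from $\Psi_\alpha(x,y)\ge t(x-y)$ and $\log y\le L$. Otherwise, since $(e^s-1)/s$ is increasing on $\mathbb R$, we have $(x-y)^2\le y\,\frac{e^t-1}t\,\Psi_\alpha(x,y)$. By \eqref{logsq},
\[
\big((x-y)\log y\big)^2\le\frac Lt\Psi_\alpha(x,y)\cdot(e^t-1)\varphi(y),
\]
and \eqref{point} follows from the arithmetic--geometric mean inequality.

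By symmetry and homogeneity we may assume $u:=\Ent_\beta g>u':=\Ent_\beta g'$ and $\E_\beta g'=1$. Then $g'\le1/p$, $u'=\E_\beta\varphi(g')$ and $u\le\E_\beta\varphi(g)$. Also
\[
\varphi(x)-\varphi(y)=D(x,y)+(x-y)\log y,\qquad D\le\Psi_\alpha .
\]
With $J=\E_\beta\Psi_\alpha(g,g')$, inequality \eqref{point} gives
\[
u-u'\le\Big(1+\frac Lt\Big)J+\frac{e^t-1}4u' .
\]
If $u'=0$, let $t\to\infty$. Otherwise take $t=\log(u/u')$ to get $\frac34(u-u')\le2\max\{1,L/t\}J$. In both cases $J\ge\frac38\Theta(u,u')$.
\end{proof}

Let $u_i=\Ent_\beta F(i,\cdot)$. Bound one quarter of $\cH F$ by \eqref{jensen} and the rest by Lemma \ref{trunc}. This gives
\[
\cH F+\cV F\ge\tfrac14\alpha(K)\Ent_{\hat\pi}\hat F+\tfrac14\cT(u)+\hE[vu]\ge\tfrac14\min\{\alpha(K),E_\alpha\}\Ent F,
\]
which is the lower bound on $\alpha_*$.

In view of \eqref{trivial}, the upper bound reduces to $\alpha_*\le10E_\alpha$. By continuity it suffices to consider $w>0$ with $\hE w=1$. Let $T(x)=\min\{\max\{x,1\},e^L\}$, and for $s>0$ put
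\[
F_s(i,0)=1,\qquad F_s(i,1)=T(w_i/s).
\]
For a smooth function $k$ with $k(1)=0$ and for $y>0$, Fubini's theorem gives
\begin{equation}\label{fub}
\int_0^\infty k(T(y/s))\,ds=y\int_1^{e^L}\frac{k'(x)}x\,dx .
\end{equation}
Apply this to $k(x)=px\log x-(1-p+px)\log(1-p+px)$, the entropy under $\beta$ of the function with values $1$ and $x$. We obtain
\[
\int_0^\infty\Ent F_s\,ds\ge W,\qquad \int_0^\infty\cV F_s\,ds=W\,\hE[vw],\qquad W:=p\int_0^L-\log\big(p+(1-p)e^{-r}\big)\,dr .
\]
The last integrand is concave and vanishes at $0$. At $r=L$ it is at least $\log(1/p)-e^{-2}$, which is at least $L/5$ because $p\le1/2$. Hence $W\ge pL^2/10$.

For $y\ge y'$ we have
\[
\Psi_\alpha(T(y/s),T(y'/s))\le\big(T(y/s)-T(y'/s)\big)\min\{L,\log(y/y')\}.
\]
By \eqref{fub} with $k(x)=x-1$, the right side has integral $L^2\Theta(y,y')$. Thus $\int_0^\infty\cH F_s\,ds\le pL^2\cT(w)\le10W\cT(w)$. Integrating $\alpha_*\Ent F_s\le\cH F_s+\cV F_s$ now gives $\alpha_*\le10\cT(w)+\hE[vw]$, as required.

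Next we show $\alpha(Q^*)\le5\alpha_*$. Given $F$, let $F^t(i,\cdot)=e^{tB}F(i,\cdot)$, so that $F^t=e^{-t}F+(1-e^{-t})\hat F$. Convexity and \eqref{jensen} give $\cH F^t\le\cH F$. Also $\frac d{dt}\Ent_\beta F^t(i,\cdot)=-\cL_BF^t(i,\cdot)$. Since $\alpha(B)\ge1$, \eqref{star} yields
\begin{equation}\label{flow}
\alpha(Q^*)\Ent F^t\le\cH F-\frac d{dt}\cV F^t .
\end{equation}
In the identity $\varphi(1+y)=y^2\int_0^1\frac{1-s}{1+sy}\,ds$, the integral decreases in $y$ and lies in $[\frac12,1]$ for $y\in[-1,0]$. Hence $\varphi(1+\theta y)\ge\frac12\theta^2\varphi(1+y)$ for $y\ge-1$ and $\theta\in[0,1]$. Applying this in each class and using \eqref{chain} gives $\Ent F^t\ge\frac12e^{-2t}\Ent F$. Integrating \eqref{flow} over $[0,1]$, we find
\[
\frac{1-e^{-2}}4\,\alpha(Q^*)\Ent F\le\cH F+\cV F ,
\]
and $(1-e^{-2})/4>1/5$.

\paragraph{The limit $p\to0$.}
Let $c\in\{\alpha,\rho\}$ and take $F(i,b)=w_i\,g_{1/2}(b)$, where $w>0$ and $\hE w=1$. Then
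\[
\cH F=\cL_Kw,\qquad \Ent F\ge\Ent_\beta g_{1/2}=\tfrac12\log\tfrac1{4p(1-p)}\sim L/2 .
\]
For $c=\alpha$ we have $\cL_Bg_{1/2}=(\frac12-p)\log\frac{1-p}p$, and for $c=\rho$ we have $\cL_Bg_{1/2}\le\frac12$. In both cases $\cL_Bg_{1/2}/c(B)\le L/2$. By \eqref{star}, $\limsup_{p\to0}c(Q^*)\le\hE[vw]$, and the infimum of the right side over $w$ is $\min_iv_i$. Since $\min\{c(K),\min_iv_i\}\le c(Q^*)\le c(K)$, the limit follows. This completes the proofs of Theorems \ref{eval} and \ref{main}(ii).

\subsection{Strictness, Averaging and Recursion}\label{last}
We now write $E_\lambda(K)$ to show the dependence on $K$. Let $u_i=\cR_\beta F(i,\cdot)$. In all three cases,
\[
\cH F\ge\frac1{3L}\cE_K(\sqrt u).
\]
This follows from \eqref{quad}, Lemma \ref{hell} and Lemma \ref{trunc}, using in the last case that $\Psi_\alpha\ge4\Psi_\rho$ and hence $\Theta\ge\Psi_\rho/L$. Combining it with \eqref{jensen} and \eqref{chain}, we get for $\theta\in(0,1)$
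\begin{equation}\label{mix}
c_*\ge\min\Big\{(1-\theta)c(K),\ E_\lambda\Big(\frac{\theta K}{3L}\Big)\Big\}.
\end{equation}

Suppose that $v$ is nonconstant and $\min_iv_i<c(K)$. Choose $\theta$ so small that the first term in \eqref{mix} exceeds $\min_iv_i$. As $c(K)>0$, the generator $K$ is irreducible. The infimum defining the second term is attained. It could equal $\min_iv_i$ only at a $w$ that is both constant and supported where $v$ is minimal, and there is no such $w$. So $c_*>\min_iv_i$, which completes the proof of Theorem \ref{main}.

\begin{lemma}\label{rank}
Let $0<\gamma\le\lambda(K)$ and $z<\gamma+\min_iv_i$. If $\hE\big[\gamma/(\gamma+v-z)\big]\le1$, then $E_\lambda(K)\ge z$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\gamma(\hE\sigma)^2\le\hE[(\gamma+v-z)\sigma^2]$ for every $\sigma$. Rearranging gives
\[
z\,\hE\sigma^2\le\gamma\Var_{\hat\pi}\sigma+\hE[v\sigma^2]\le\cE_K(\sigma)+\hE[v\sigma^2].\qedhere
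\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{avg}]
We may assume $\gamma:=\lambda(K)>0$. Put $\tau=\hE[v/(\gamma+v)]$ and $z=\gamma\tau$. Then $\gamma+v-z\ge(1-\tau)(\gamma+v)$, so Lemma \ref{rank} applies and
\[
E_\lambda(K)\ge\hE\Big[\frac{\gamma v}{\gamma+v}\Big]\ge\frac12\,\hE\min\{\lambda(K),v\}.
\]
For the Poincar\'e constant, take $v_i=\min\{\lambda(K),\lambda(R_i)\}$ and use Theorems \ref{main} and \ref{eval}. For the entropy constants, take $\theta=3/4$ in \eqref{mix} and apply the last display to $K/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
Rescale time so that $\gamma=1$. For a vertex $o$, let $q_o$ be the probability that $\Gamma\ge1$ in the subtree rooted at $o$. Define $z_o\in[0,\frac12]$ by
\[
e^{-4z_o}=1-(1-e^{-2})q_o .
\]
We show by induction from the leaves that the chain at $o$ has Poincar\'e constant at least $z_o$.

At a leaf, either $q_o=0$ or the constant is at least $1$. At an internal vertex with $\lambda(K)<1$ we have $q_o=0$. At any other internal vertex, $q_o=\sum_i\hat\pi(i)q_i$, the sum being over the children. Hence the numbers $d_i=z_i-z_o\ge-\frac12$ satisfy $\hE e^{-4d}=1$. For any real $d\ge-\frac12$, \eqref{elem} gives
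\[
\frac{e^{-4d}-1}4\ge-d+\frac{d^2}{\frac12+d_+}\ge-d+\frac{d^2}{1+d}=\frac1{1+d}-1 .
\]
Therefore $\hE[1/(1+d)]\le1$. By induction we may take $v_i=z_i$ in (A1), and Lemma \ref{rank} gives $E_\lambda(K)\ge z_o$. Since $\lambda(K)\ge1>z_o$, Theorems \ref{main} and \ref{eval} complete the induction.

At the root, $z_o\ge\frac14(1-e^{-2})q_o\ge q_o/5$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DS} P.~Diaconis and L.~Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~6, 1996.
\bibitem{BT} S.~G.~Bobkov and P.~Tetali, ``Modified logarithmic Sobolev inequalities in discrete settings,'' \emph{J. Theoret. Probab.}, vol.~19, 2006.
\bibitem{Chen} S.-W.~Chen, ``A fuzzy decomposition method to establish functional inequalities,'' arXiv:2410.17301, 2024.
\bibitem{HS} J.~Hermon and J.~Salez, ``Modified log-Sobolev inequalities for strong-Rayleigh measures,'' \emph{Ann. Appl. Probab.}, vol.~33, 2023.
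\bibitem{LY} S.~L.~Lu and H.-T.~Yau, ``Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics,'' \emph{Comm. Math. Phys.}, vol.~156, 1993.
\bibitem{MR} N.~Madras and D.~Randall, ``Markov chain decomposition for convergence rate analysis,'' \emph{Ann. Appl. Probab.}, vol.~12, 2002.
\bibitem{JSTV} M.~Jerrum, J.-B.~Son, P.~Tetali and E.~Vigoda, ``Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~14, 2004.
\bibitem{GLR} R.~Ge, H.~Lee and A.~Risteski, ``Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition,'' arXiv:1812.00793, 2018.
\bibitem{Qin1} Q.~Qin, ``On spectral gap decomposition for Markov chains,'' arXiv:2504.01247, 2025.
\bibitem{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman and D.~X.~Wu, ``Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses,'' in \emph{Proc. STOC}, 2025.
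\bibitem{DLSS} E.~Davies, H.~Lee, J.~S.~Sandhu and J.~Shi, ``Weak Poincar\'e inequalities via approximate stochastic localization: Application to sampling the Sherrington--Kirkpatrick model,'' arXiv:2607.08160, 2026.
\bibitem{Qin2} Q.~Qin, ``Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness,'' arXiv:2611.20513, 2026.
\bibitem{PS} N.~S.~Pillai and A.~Smith, ``Elementary bounds on mixing times for decomposable Markov chains,'' \emph{Stochastic Process. Appl.}, vol.~127, 2017.
\bibitem{AFST} V.~L.~Alev, D.~Frishberg, M.~Sarantis and P.~Tetali, ``Faster mixing for triangulations via transport flows,'' arXiv:2605.02067, 2026.
\bibitem{CVY} X.~Chen, E.~Vigoda and X.~Yang, ``Faster FPRAS for the permanent via restricted Poincar\'e inequalities and coupled flows,'' arXiv:2608.26599, 2026.
\bibitem{AJKPV} N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham and T.-D.~Vuong, ``Universality of spectral independence with applications to fast mixing in spin glasses,'' arXiv:2307.10466, 2023.
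\bibitem{Gel} M.~Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces,'' \emph{Math. Nachr.}, vol.~147, 1990.
\bibitem{CMRT} N.~Cancrini, F.~Martinelli, C.~Roberto and C.~Toninelli, ``Kinetically constrained spin models,'' \emph{Probab. Theory Related Fields}, vol.~140, 2008.
\bibitem{KS} S.~Karlin and W.~J.~Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{HT} P.~Harremo\"es and F.~Tops\o e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, 2001.
\bibitem{RW} D.~Reeb and M.~M.~Wolf, ``Tight bound on relative entropy by entropy difference,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, 2015.
\end{thebibliography}
\end{document}
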